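# Causal connectivity, structural connectivity, and the number of recorded nodes needed to reconstruct a nonlinear pulse-output network

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise causality measures often reconstruct pulse-output networks in simulations, even when most nodes are hidden. The usual explanation is that one indirect path is weaker than one connection. This does not cover large networks, where the indirect paths together can be stronger than a connection.

We treat that regime for nodes with arbitrary nonlinear dynamics and white noise in their inputs. We prove that the time-delayed covariance matrix equals the gain-weighted structural connectivity plus a remainder of factorization norm $O(\rho^2)$. Here $\rho$ bounds the input fluctuations and outgoing weights of the recorded nodes. Collective activity adds a term of low rank.

Let $S$ be the coupling strength and $R=\rho^2/S$. For $n$ densely and randomly wired recorded nodes with nondegenerate gains and no collective term, the minimax number of wrong connections per node is of order $R^2\log(1+n/R^2)$. Thus almost all connections can be recovered precisely when $n\gg R^2$. Pairwise covariances attain this rate, and no method using the complete pulse trains improves on it. For Erdős–Rényi networks with mean-field coupling, we also prove the observed separation between connected and unconnected pairs, and show that clipping singular values removes the effect of synchrony.

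## Introduction

The wiring of a neuronal network is hard to measure, whereas the spikes of some of its neurons are routinely recorded. Tian, Chen, Li, McLaughlin and Zhou [1] showed that four common measures are equivalent to leading order for such signals: time-delayed correlation (TDCC), time-delayed mutual information, Granger causality and transfer entropy. In their simulations, pairwise values separated connected from unconnected pairs, even with 80 of 100 neurons hidden. Their explanation uses a chain of three nodes. A connection of strength $S$ produces a correlation of order $S$, and a two-step path produces one of order $S^2$.

In a dense network of $N$ nodes, however, each pair is joined by order $N$ two-step paths. Once $NS$ is of order one, these paths together are as strong as a connection. Such indirect correlations are a known source of systematic error [2, 3]. Synchrony is a further obstacle, which [1] addressed by discarding the synchronous part of the record.

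Earlier work offers three kinds of remedy. The first uses fine timing, through very short windows [4], a separation of time scales [5], or the high-frequency expansion that Wakhloo and Mizera derived for general spiking networks in asynchronous states [6]. The second assumes a sparse graph and few latent variables [7]. The third uses homogeneity. Matta, Santos and Sayed [8], the work closest to ours, proved that lagged correlations separate connected from unconnected pairs in partially observed linear diffusions on Erdős–Rényi graphs. Covariances of binary neurons with linear interactions on random graphs are analyzed in [9, 10].

Two questions remain when none of these assumptions is available. First, which patterns of correlation can indirect paths and hidden nodes produce? Second, how much of the wiring can be recovered in spite of them, and would a more elaborate causality measure recover more?

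In this work, we answer both questions. The indirect contribution need not be small compared with a connection, but its factorization norm is bounded independently of the network size (Theorem 1). Dense random wiring among $n$ nodes has factorization norm of order $S\sqrt n$, so recording more nodes separates the two. We determine the optimal error up to a constant factor and show that one pairwise covariance matrix attains it (Theorems 2 and 3). Finally, we treat the Erdős–Rényi wiring used in [1], including synchronous states (Theorem 4).

## Results

### Concepts of pulse-output networks, gains, and the factorization norm

Choose units so that the observation window is $[0,1]$ and the input noise has unit variance. Node $k\in\{1,\dots,N\}$ receives the input

$$dU_k=\sum_l J_{kl}s_l(t)\,dt+dB_k,\qquad U_k(0)=0,\qquad J_{kk}=0, \tag{1}$$

where the $B_k$ are Brownian motions. A shared variable $\Xi$ contains the external stimulus and the history before the window. Each node also has private randomness $\eta_k$. The variables $\Xi,\eta_1,\dots,\eta_N,B_1,\dots,B_N$ are independent.

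The pulse train of node $k$ and its synaptic output $s_k(t)\in[0,1]$ are arbitrary progressively measurable functions of $(\Xi,\eta_k,U_k)$. No continuity is assumed, and different nodes may follow different models. The drift is bounded, so Girsanov's theorem gives Eq. 1 a unique law $\mathbb P$.

We record $n\ge2$ nodes. For each, fix two functions $x_i,y_i\in[0,1]$ of $(\Xi,\eta_i,U_i)$, and put

$$C_{ij}=\operatorname{Cov}(x_i,y_j).$$

If $y_j$ indicates a pulse in one time bin and $x_i$ a pulse in a later bin, then $C_{ij}$ is the numerator of TDCC from $j$ to $i$. The bins need not be small.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, summed over nodes for vectors. The norm of $L^p(\mathbb P)$ is $\|\cdot\|_p$.

A *forecast* is any family $\bar s_l(t)\in[0,1]$ of functions of $\Xi$, for example the mean outputs. Given a forecast, define

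$$z_l=s_l-\bar s_l,\qquad \mu_k=\sum_lJ_{kl}\bar s_l,\qquad h_k=\sum_lJ_{kl}z_l,\qquad V_k(t)=U_k(t)-\int_0^t\mu_k .$$

Then $dV_k=h_k\,dt+dB_k$. Let $\mathbb Q$ be the *decoupled law*, in which every $V_k$ has zero drift. Under $\mathbb Q$ the nodes are independent given $\Xi$.

Put $f_i=x_i-\mathbb E_{\mathbb Q}[x_i|\Xi]$ and $g_j=y_j-\mathbb E_{\mathbb Q}[y_j|\Xi]$. For $i\ne j$, the forward and reverse *gains* are

$$\Gamma_{ij}=\mathbb E_{\mathbb Q}\Big[f_ig_j\int_0^1z_j\,dV_i\Big],\qquad \Gamma'_{ij}=\mathbb E_{\mathbb Q}\Big[f_ig_j\int_0^1z_i\,dV_j\Big]. \tag{2}$$

The *factorization norm* of a matrix is

$$\gamma_2(M)=\inf\Big\{\max_i\|u_i\|\max_j\|v_j\|:\ M_{ij}=\langle u_i,v_j\rangle\text{ in some Hilbert space}\Big\}.$$

The standard facts (F1)–(F4) used below are listed in *Materials and Methods*.

The gains describe isolated nodes. Define the response kernel $\chi_i$ by $\langle\chi_i,\varphi\rangle=\mathbb E_{\mathbb Q}[f_i\int\varphi\,dV_i|\Xi]$ for $\varphi\in L^2[0,1]$. Let $\kappa_j(t)=\mathbb E_{\mathbb Q}[g_jz_j(t)|\Xi]$ be the synaptic transient associated with $y_j$. Conditioning on node $j$ gives $\Gamma_{ij}=\mathbb E\langle\chi_i,\kappa_j\rangle$, which we also use on the diagonal. Both kernels have norm at most one, and the same argument applies to $\Gamma'$. Hence

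$$\gamma_2(\Gamma)\le1,\qquad\gamma_2(\Gamma')\le1 .$$

We use the following conditions on recorded nodes $i\neq j$, with parameters $0<\rho\le1/4$, $q\ge0$ and $\delta>0$.

* **(A1) Outgoing weights.** $\sum_{k=1}^NJ_{ki}^2\le\rho^2$.
* **(A2) Input fluctuations.** $\mathbb E\exp(\|h_i\|^2/\rho^2)\le e$.
* **(A3) Collective variables.** All the variables $\mathbb E[x_i|\Xi]-\mathbb Ex_i$ and $\mathbb E[y_i|\Xi]-\mathbb Ey_i$ lie within distance $\rho$ of one subspace of $L^2(\mathbb P)$ of dimension at most $q$.
* **(A4) Forward dominance.** $\Gamma_{ij}\ge|\Gamma'_{ij}|+\delta$.

Nothing else is required of the hidden nodes, their number or their mutual weights. Condition (A3) holds with $q=0$ for trials with a fixed stimulus and independent initial states, which can be placed in the $\eta_k$. Some condition like (A4) is necessary, since a node might ignore its input.

### Mathematical relation between causal and structural connectivity

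**Theorem 1.** *Assume (A1) and (A2). For distinct recorded nodes,*

$$C_{ij}=\Gamma_{ij}J_{ij}+\Gamma'_{ij}J_{ji}+L_{ij}+\Sigma_{ij},\qquad \gamma_2(L)\le c_1\rho^2, \tag{3}$$

*where $c_1$ is an absolute constant and $\Sigma_{ij}=\operatorname{Cov}(\mathbb E[x_i|\Xi],\mathbb E[y_j|\Xi])$. If (A3) also holds, $\Sigma$ may be replaced by a matrix $\Lambda_{ij}=u_i\cdot v_j$, with $u_i,v_j$ in the unit ball of $\mathbb R^q$.*

*Proof.* We disconnect one or both nodes and apply inclusion–exclusion. Removing two nodes is the idea of the cavity method, as in [6]. Here it is done exactly, using the factorization of Girsanov densities (compare [11]).

**Disconnecting nodes.** For a set $F$ of nodes, let $\mathbb P^F$ be the law in which $V_k$ has drift $h_k^F=0$ for $k\in F$ and $h^F_k=\sum_{l\notin F}J_{kl}z_l$ otherwise. Its density with respect to $\mathbb Q$ does not involve the nodes in $F$. Thus, under $\mathbb P^F$ and given $\Xi$, each node in $F$ has its $\mathbb Q$-law and is independent of all other nodes. With $a^F=h^F-h$,

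$$D_F:=\frac{d\mathbb P^F}{d\mathbb P}=\exp\Big(\int a^F\cdot dB-\tfrac12\|a^F\|^2\Big).$$

Cauchy–Schwarz against the exponential martingale of $2pa^F$ gives, for real $p$,

$$\mathbb ED_F^p\le\Big(\mathbb E\,e^{(2p^2-p)\|a^F\|^2}\Big)^{1/2}. \tag{4}$$

Condition (A1) gives $\|a^{i}\|^2\le\|h_i\|^2+\rho^2$ and $\|a^{ij}\|^2\le\|h_i\|^2+\|h_j\|^2+4\rho^2$. Since $12\rho^2\le1$, Eq. 4, (A2) and Jensen's inequality yield

$$\|D_i\|_2^2\le e^{6\rho^2},\qquad\|1-D_i\|_2^2\le e^{6\rho^2}-1,\qquad\|D_{ij}\|_2^2\le e^{18\rho^2}. \tag{5}$$

**An exact identity.** The vector $a^{ij}-a^i-a^j$ has component $J_{ij}z_j$ at $i$, component $J_{ji}z_i$ at $j$, and zeros elsewhere. Expanding the squares gives $D_{ij}=D_iD_je^{b_{ij}-c_{ij}}$, where

$$
\begin{aligned}
b_{ij}&=J_{ij}\int z_j\,dB_i+J_{ji}\int z_i\,dB_j+\tfrac12J_{ij}^2\|z_j\|^2+\tfrac12J_{ji}^2\|z_i\|^2,\\
c_{ij}&=\sum_kJ_{ki}J_{kj}\langle z_i,z_j\rangle .
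\end{aligned}
$$

The product $f_ig_j$ has mean zero when either node is disconnected. Therefore

$$
\begin{aligned}
\mathbb E[f_ig_j]&=\mathbb E[f_ig_j(1-D_i-D_j+D_{ij})]\\
&=\mathbb E[f_i(1-D_i)\,g_j(1-D_j)]\\
&\quad+\mathbb E[f_iD_i\,g_jD_j\,(e^{-c_{ij}}-1)]\\
&\quad+\mathbb E[f_ig_jD_{ij}(1-e^{-b_{ij}})].
\end{aligned}\tag{6}
$$

The first term is an inner product in $L^2(\mathbb P)$. By Eq. 5 its factorization norm is at most $e^{6\rho^2}-1$.

For the second term, put $\alpha_i=(J_{ki}z_i)_k$, so that $c_{ij}=\langle\alpha_i,\alpha_j\rangle$ and $\|\alpha_i\|\le\rho$. Then

$$e^{-c_{ij}}-1=\Big\langle\bigoplus_{m\ge1}\frac{(-\alpha_i)^{\otimes m}}{\sqrt{m!}},\ \bigoplus_{m\ge1}\frac{\alpha_j^{\otimes m}}{\sqrt{m!}}\Big\rangle .$$

Multiplying these vectors by $f_iD_i$ and $g_jD_j$ shows that the second term has factorization norm at most $e^{6\rho^2}(e^{\rho^2}-1)$.

For the third term, put $w=|J_{ij}|+|J_{ji}|\le2\rho$ and

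$$\beta=J_{ij}\int z_j\,dV_i+J_{ji}\int z_i\,dV_j .$$

The martingale part of $b_{ij}$ has quadratic variation at most $w^2$, so it is sub-Gaussian at scale $w$. The inequality $|1-e^{-b}-b|\le b^2e^{|b|}$ then gives $\|1-e^{-b_{ij}}-b_{ij}\|_2=O(w^2)$. Since $dB_k=dV_k-h_k\,dt$ and $\mathbb E\|h_i\|^2\le\rho^2$, we also have $\|b_{ij}-\beta\|_2=O(w\rho)$. By Eq. 5, the third term equals

$$\mathbb E_{\mathbb Q}[f_ig_j\beta]+O(w\rho)=\Gamma_{ij}J_{ij}+\Gamma'_{ij}J_{ji}+O(\rho|J_{ij}|)+O(\rho|J_{ji}|).$$

By (A1), the first error matrix has columns of Euclidean norm $O(\rho^2)$, and the second has rows of that size. Both have factorization norm $O(\rho^2)$ by (F1).

**Passing to covariances.** The law of total covariance gives

$$C_{ij}=\mathbb E[f_ig_j]-\mathbb E\big[\mathbb E[f_i|\Xi]\,\mathbb E[g_j|\Xi]\big]+\Sigma_{ij}.$$

Because $\mathbb E[f_iD_i|\Xi]=0$,

$$\|\mathbb E[f_i|\Xi]\|_2\le\|1-D_i\|_2=O(\rho), \tag{7}$$

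and likewise for $g_j$. The middle term therefore has factorization norm $O(\rho^2)$, which proves Eq. 3.

Under (A3), split each centered conditional mean into its projection on the subspace and an orthogonal residual. The projections give $\Lambda$. The residuals give a matrix of factorization norm at most $\rho^2$, which we add to $L$. ∎

### Network connectivity reconstruction from pairwise covariances

Suppose now that $J_{ij}=SA_{ij}$ between recorded nodes, where $A$ is an adjacency matrix. Put

$$R=\rho^2/S,$$

and assume $R\ge1$. As a guide, a node with $K$ outgoing and $K$ weakly correlated incoming connections of size $S$ has $\rho^2\approx KS^2$. Then $R\approx KS$ is its total synaptic weight.

Under (A1)–(A4), Theorem 1 gives

$$A_{ij}=1\iff C_{ij}>L_{ij}+\Lambda_{ij}+\tfrac S2(\Gamma_{ij}+\Gamma'_{ij}).$$

The single threshold of [1] is thus replaced by an unknown matrix of thresholds of low complexity. We show that the randomness of the wiring makes up for not knowing it.

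Let the $A_{ij}$, $i\neq j$, be independent, with means $p_{ij}\in[p_0,1-p_0]$ for some $p_0>0$. The node dynamics, the hidden wiring and the law of $\Xi$ may be random and may depend on $A$ in any way. Let $\hat C$ be the sample covariance from $T$ independent windows of the same network. We measure the number of errors per node,

$$\operatorname{err}(\hat A)=\frac1n\#\{(i,j):i\ne j,\ \hat A_{ij}\ne A_{ij}\}.$$

**The fitting estimator.** Call $\theta=(\Gamma,\Gamma',L,\Lambda)$ *admissible* if $\gamma_2(\Gamma),\gamma_2(\Gamma')\le1$, (A4) holds, and $L,\Lambda$ are as in Theorem 1. Put $\omega=\delta/13$. Output any adjacency matrix $\hat A$ for which some admissible $\hat\theta$ satisfies

$$\max_{i\ne j}\big|S\hat\Gamma_{ij}\hat A_{ij}+S\hat\Gamma'_{ij}\hat A_{ji}+\hat L_{ij}+\hat\Lambda_{ij}-\hat C_{ij}\big|\le S\omega .$$

If there is none, output zero.

**The clipping estimator.** Split the recorded nodes into two halves, the larger of size $m$. In each of the two off-diagonal blocks of $\hat C/S$, replace every singular value $\sigma$ by $\min(\sigma,c_2\sqrt m)$, where $c_2$ is a large absolute constant. Declare a connection where the resulting entry is positive. Repeat inside each half. This takes polynomial time. Clipping singular values was used to remove confounding in regression in [12].

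For the second estimator we strengthen (A4) to

* **(A4′)** $p_0\Gamma_{ij}\ge|\Gamma'_{ij}|+\delta$.

**Theorem 2.** *Let $\mathcal G$ be the event that (A1)–(A4) hold, and $\mathcal G'$ the event that (A4′) also holds. Constants depend only on $p_0$ and $\delta$.*

*(a) If $T\ge c_3S^{-2}\log n$, the fitting estimator satisfies*

$$\mathbb E[\operatorname{err}(\hat A)1_{\mathcal G}]\lesssim R^2\log(1+n/R^2)+q\log(1/S).$$

*(b) If $(p_{ij})$ is the off-diagonal part of a matrix $\bar A$ with $\gamma_2(\bar A)\le R$, the clipping estimator satisfies*

$$\frac1n\mathbb E[\operatorname{err}(\hat A)1_{\mathcal G'}]\lesssim\frac R{\sqrt n}+\frac{q\log n}n+\frac1{TS^2}.$$

*Proof of (a).* The claim is trivial if $R^2\ge n$. Otherwise put $\nu=R^2/(R^2+n)<1/2$. By Hoeffding's inequality, $\max|\hat C_{ij}-C_{ij}|\le S\omega$ outside an event of probability $1/n$. When this and $\mathcal G$ hold, the true $(A,\theta)$ is feasible.

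For a pair $e=\{i,j\}$ with $i<j$ and a pattern $\alpha\in\{0,1\}^2$, let $P_e(\theta,\alpha)$ be the value of $(C_{ij},C_{ji})/S$ that $\theta$ predicts when $(A_{ij},A_{ji})=\alpha$. Distances in $\mathbb R^2$ are taken in the maximum norm. For admissible $\theta$ and $r=1,2$, condition (A4) gives

$$\alpha_r=1,\ \alpha'_r=0\quad\Longrightarrow\quad P_e(\theta,\alpha)_r\ge P_e(\theta,\alpha')_r+\delta. \tag{8}$$

**A finite set of approximations.** We use Maurey's sampling argument. If $\gamma_2(M)\le t$, then (F2) gives $M=2t\,\mathbb E[\sigma\tau^{\mathsf T}]$ for random sign vectors $\sigma,\tau$. Average $k=\lceil128t^2\omega^{-2}\log(6/\nu)\rceil$ independent copies. By Hoeffding's inequality, each entry has error above $\omega/4$ with probability at most $\nu/3$. So one of the at most $4^{nk}$ possible averages has at most $\nu n^2/3$ such entries.

Apply this to $\Gamma$, $\Gamma'$ and $L/S$. Approximate the vectors defining $\Lambda$ by an $S\omega/8$-net of the unit ball of $\mathbb R^q$. We obtain a deterministic set $\mathcal N$ with

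$$\log|\mathcal N|\lesssim nR^2\log(1/\nu)+nq\log(1/S).$$

Every admissible $\theta$ has an approximation $\theta^\circ\in\mathcal N$ whose predictions are within $\omega$ of its own, for all four patterns, on all but $\nu n^2$ pairs.

**A wrong explanation forbids many patterns.** Fix $\theta_1,\theta_2\in\mathcal N$. Call $\alpha$ *forbidden at $e$* if $P_e(\theta_1,\alpha)$ is farther than $4\omega$ from all four points $P_e(\theta_2,\cdot)$. Let $\mathcal B$ be the set of pairs that have a forbidden pattern. Let $H$ count the pairs whose true pattern is forbidden.

The set $\mathcal B$ is deterministic, and $H$ is a sum of independent indicators with mean at least $p_0^2|\mathcal B|$. Hence

$$\Pr\big(H\le p_0^2|\mathcal B|/2\big)\le\exp(-p_0^2|\mathcal B|/8).$$

By a union bound, with probability at least $1-\exp(-n)$, every choice of $(\theta_1,\theta_2)$ satisfies

$$|\mathcal B|\lesssim H+\log|\mathcal N|+n. \tag{9}$$

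Now take $(\theta_1,\theta_2)=(\theta^\circ,\hat\theta^\circ)$. Call a pair *good* if both approximations are accurate there. At most $2\nu n^2$ pairs are not good. Let $\alpha_e$ and $\hat\alpha_e$ be the true and estimated patterns. Feasibility gives

$$|P_e(\theta,\alpha_e)-P_e(\hat\theta,\hat\alpha_e)|\le2\omega. \tag{10}$$

So the true pattern is not forbidden at a good pair, and $H\le2\nu n^2\le2nR^2$.

**Good pairs outside $\mathcal B$ are correct.** At such a pair, each $P_e(\theta,\alpha)$ lies within $6\omega$ of some $P_e(\hat\theta,\pi(\alpha))$. Since $12\omega<\delta$, Eq. 8 makes $\pi$ injective, hence a permutation of the four patterns.

Suppose $\pi$ changed the $r$th bit of some pattern. It would then change that bit from 1 to 0 in one pattern and from 0 to 1 in another. The difference of their $r$th coordinates would be at least $\delta$ for $\theta$ and at most $-\delta$ for $\hat\theta$. This is impossible, because the two differences agree within $12\omega$. So $\pi$ is the identity.

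By Eq. 10, $P_e(\hat\theta,\hat\alpha_e)$ is now within $8\omega<\delta$ of $P_e(\hat\theta,\alpha_e)$. Hence $\hat\alpha_e=\alpha_e$. It follows that $n\operatorname{err}(\hat A)\le2(|\mathcal B|+2\nu n^2)$, and Eq. 9 gives the claim. The exceptional events contribute $O(1)$ to the expectation. ∎

*Proof of (b).* Consider one block and put $\lambda=c_2\sqrt m$. Write $\circ$ for the entrywise product. On the block, $C/S=W+L'+\Lambda/S$, where

$$W=\Gamma\circ(A-\bar A)+\Gamma'\circ(A-\bar A)^{\mathsf T},\qquad L'=\Gamma\circ\bar A+\Gamma'\circ\bar A^{\mathsf T}+L/S .$$

By (F1), the nuclear norm satisfies $\|L'\|_*\lesssim mR$. By (F1) and (F3), $\|W\|_{\rm op}\le\lambda$ outside an event of probability $4e^{-m}$, even though the gains may depend on $A$. By (A4′), $W_{ij}\ge\delta$ on connections and $W_{ij}\le-\delta$ elsewhere.

Suppose $\|W\|_{\rm op}\le\lambda$ and $Z$ has rank at most $r$. Then $W+Z$ has at most $r$ singular values above $\lambda$. So $\operatorname{clip}(W+Z)-W$ has rank at most $2r$ and operator norm at most $2\lambda$. Its squared Frobenius norm is at most $8\lambda^2r$.

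Split $L'=L_1+L_2$ according to whether a singular value exceeds $\lambda$. Then $\operatorname{rank}L_1\le\|L'\|_*/\lambda$ and $\|L_2\|_F^2\le\lambda\|L'\|_*$. Clipping is the projection onto a convex set, so it is 1-Lipschitz in the Frobenius norm. Taking $Z=L_1+\Lambda/S$ gives

$$\|\operatorname{clip}(\hat C/S)-W\|_F^2\lesssim mq+\sqrt m\,\|L'\|_*+\|\hat C-C\|_F^2/S^2. \tag{11}$$

Each wrong sign contributes at least $\delta^2$ to the left side. The expected number of errors in the block is therefore $\lesssim mq+Rm^{3/2}+m^2/(TS^2)$. Level $\ell\le\lceil\log_2n\rceil$ of the recursion has at most $2^\ell$ blocks, with $m\le2n/2^\ell$. Summing over levels proves (b). ∎

### Optimality among all causality measures

The next theorem applies to every estimator that sees the complete recorded pulse trains. This includes conditional Granger causality, conditional transfer entropy and likelihood methods.

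**Theorem 3.** *Let $n\ge4$, $R=\rho^2/S\ge8$ and $9nS^2\le\rho^2\le1/16$. For every finite $T$ there is a family of networks, one for each $A$, satisfying (A1)–(A4) and (A4′) with $q=0$, $p_0=1/2$ and $\delta=1/41$, with the following property. If $A$ is uniformly distributed, every estimator satisfies*

$$\mathbb E\operatorname{err}(\hat A)\ge c_4R^2\log(1+n/R^2),$$

*where $c_4>0$ is an absolute constant.*

For dense wiring, (A1) already forces $nS^2\lesssim\rho^2$. Theorems 2 and 3 therefore determine the minimax error for $q=0$, up to constants, throughout this range.

*Proof.* We pair each graph with a distant one and let hidden nodes erase the difference.

**Pairing the graphs.** Put

$$d=\min(\lfloor R^2/64\rfloor,\lfloor n/4\rfloor),\qquad b=\lfloor\log_4(n/d)\rfloor,\qquad m=\lfloor n/(2b)\rfloor .$$

Then $b,d\ge1$ and $bd\gtrsim R^2\log(1+n/R^2)$. Choose disjoint groups $G_1,\dots,G_m$ of $b$ recorded nodes. At least $n/2$ recorded nodes $j$ lie outside the groups. For each such $j$, call $G_a$ *constant* if $A_{ij}$ has the same value for all $i\in G_a$. Flip these entries in the first $d$ constant groups, or in all of them if there are fewer. Call the result $A'$.

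Flipping does not change which groups are constant. So $A\mapsto A'$ is an involution, and $A'$ is uniform. The number of constant groups in a column is binomial, with mean

$$m2^{1-b}\ge n/4^b\ge d .$$

It is therefore at least $d$ with probability at least $1/2$. The expected Hamming distance between $A$ and $A'$ is at least $nbd/4$.

Let $\Delta_{aj}\in\{0,\pm1\}$ be the common value of $A'_{ij}-A_{ij}$ for $i\in G_a$. Then $\sum_a\Delta_{aj}^2\le d$.

**The network.** Put $\lambda=\rho/3$, and give each group $M$ hidden nodes. Each hidden node of group $a$ receives weight $\sqrt{2\pi}\,S\Delta_{aj}/(\lambda\sqrt M)$ from recorded node $j$. It sends weight $\lambda/\sqrt M$ to every node of $G_a$.

A node emits a pulse at the end of a *listening interval* if the increment of its input over that interval exceeds its mean. Recorded nodes listen on $[0,\frac14]$ and $[\frac34,1]$, and $y_i,x_i$ indicate these two pulses. Hidden nodes listen on $[\frac14,\frac12]$. Set $s_k(t)=1$ if node $k$ has fired before $t$, and $s_k(t)=0$ otherwise. Take $\Xi$ constant and $\bar s_k=\mathbb Es_k$.

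The variables $\xi_j=y_j-\frac12$ are independent and symmetric. Put $\zeta_a=\frac S{2\lambda}\sum_j\Delta_{aj}\xi_j$, and let $\Phi$ be the standard normal distribution function. Given $y$, the hidden nodes fire independently, those of group $a$ with probability $\Phi(\sqrt{2\pi/M}\,\zeta_a)$. By symmetry, their unconditional firing probability is $1/2$.

Let $Y_a$ be the number that fire in group $a$, minus $M/2$, divided by $\sqrt M$. Then $|\mathbb E[Y_a|y]|\le|\zeta_a|$. For $t>1/2$ and $i\in G_a$,

$$h_i=S\sum_jA_{ij}\xi_j+\lambda Y_a .$$

The last term is absent for nodes outside the groups.

**The conditions hold.** The squared outgoing weights of a recorded node sum to at most $nS^2+2\pi S^2d/\lambda^2\le\rho^2$. This is (A1).

At all times, $|h_i|$ is at most the sum of $|S\sum_jA_{ij}\xi_j|$, $\lambda|\zeta_a|$ and $\lambda|Y_a-\mathbb E[Y_a|y]|$. By (F4), each of these three variables $X$ satisfies $\mathbb E\exp(9X^2/\rho^2)\le\sqrt2$. Convexity gives (A2).

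Condition (A3) is trivial. Equation 2 gives $\Gamma_{ij}=1/(8\sqrt{2\pi})$ and $\Gamma'_{ij}=0$, so (A4) and (A4′) hold.

**The paired networks are indistinguishable.** Given $y$, the central limit theorem shows that $(Y_a)$ converges in law to $(\zeta_a+Z_a/2)$ as $M\to\infty$, with independent standard normal $Z_a$. Hence, jointly in $i$,

$$h_i\ \Longrightarrow\ S\sum_j\frac{A_{ij}+A'_{ij}}2\,\xi_j+\frac\lambda2Z_a,$$

again without the last term outside the groups. This limit is the same for $A$ and $A'$.

Given $y$ and $Y$, the $x_i$ are independent with means $\Phi(h_i/2)$. The data from $T$ windows take finitely many values, and there are finitely many graphs. So, for large $M$, the data laws under $A$ and $A'$ are within total variation distance $1/2$ for every $A$. The triangle inequality for Hamming distance now gives $2n\,\mathbb E\operatorname{err}(\hat A)\ge nbd/8$. ∎

### Mechanism underlying reconstruction in dense random networks

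For mean-field coupling, (A1) and (A2) follow from the weights alone.

**Lemma 1.** *Suppose $\sum_{k,l}J_{kl}^2\le g^2$, and every row and column of $J$ has Euclidean norm at most $r$. For any node dynamics and any law of $\Xi$, there is a forecast for which (A1) and (A2) hold at every node with $\rho^2=2^{\lceil6g^2\rceil}r^2$.*

The proof is in *SI Appendix, Text 1*.

Now let the whole network have weights $J=SA$, with $S=g/N$ and independent Bernoulli$(p)$ off-diagonal entries. Fix $g>0$, $p\in(0,1)$ and $\delta>0$, on which constants may depend, and let $N$ be large. Lemma 1 gives $\rho^2\lesssim1/N$, and we use its forecast to define the gains. The constant $g$ need not be small.

**Theorem 4.**

*(a) Suppose $\Xi$ is constant and the nodes are identical, with identically distributed $\eta_k$. There are four numbers $c(\alpha)$, $\alpha\in\{0,1\}^2$, such that with probability at least $1-1/N$,*

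$$\max_{i\ne j}|C_{ij}-c(A_{ij},A_{ji})|\lesssim S\sqrt{\log N/N}.$$

*On this event, if (A4) holds for one pair, every connected pair has a covariance at least $S\delta/2$ above that of every unconnected pair. One threshold then reconstructs every subnetwork exactly.*

*(b) Let $\Xi$ have any law, possibly depending on $A$. Suppose the $\eta_i$ are identically distributed, and $x_i=x(\Xi,\eta_i,U_i)$ and $y_i=y(\Xi,\eta_i,U_i)$ with the same functions $x,y$ for all nodes. Record a uniformly random ordered sample of $n$ nodes. Then the clipping estimator satisfies*

$$\frac1n\mathbb E\big[\operatorname{err}(\hat A)1_{\{\text{(A4′) holds}\}}\big]\lesssim\frac1{\sqrt n}+\frac{N^2}T .$$

The hypothesis of (b) holds for identical nodes whose observed bins do not depend on their own state before the window. The network may oscillate, synchronize or follow an unknown common stimulus. The resulting spurious covariances can be $N$ times larger than the effect of a connection.

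*Proof of (a).* *SI Appendix, Text 2* proves the following bounds, uniformly over weights in $[0,S]$:

$$
\frac{\partial C_{ij}}{\partial J_{kl}}=
\begin{cases}
O(N^{-3/2}),&|\{k,l\}\cap\{i,j\}|=0,\\
O(N^{-1}),&|\{k,l\}\cap\{i,j\}|=1,\\
\Gamma_{ij}+O(N^{-1/2}),&(k,l)=(i,j),\\
\Gamma'_{ij}+O(N^{-1/2}),&(k,l)=(j,i).
\end{cases}\tag{12}
$$

All second derivatives are $O(1)$.

Let $C_{ij}^\alpha$ be the covariance after $(A_{ij},A_{ji})$ is set to $\alpha$. By symmetry, its mean $c(\alpha)$ over the other edges does not depend on the pair. By Eq. 12, the squared maximal effects of changing those edges sum to

$$O\big(S^2(N^2N^{-3}+NN^{-2})\big)=O(S^2/N).$$

McDiarmid's inequality and a union bound give $|C_{ij}^\alpha-c(\alpha)|\lesssim S\sqrt{\log N/N}$ for all $i,j,\alpha$, with the stated probability.

At a pair satisfying (A4), Taylor expansion about the actual weights gives

$$C_{ij}^{(1,b)}-C_{ij}^{(0,b')}\ge S\delta-O(SN^{-1/2})\qquad\text{for all }b,b'\in\{0,1\}.$$

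Hence $c(1,b)-c(0,b')\ge S\delta-o(S)$, and the gap follows. ∎

*Proof of (b).* Let $\phi(\Xi,\mu)$ be the conditional mean of $x$ for an isolated node with input drift $\mu$. Then $\mathbb E_{\mathbb Q}[x_i|\Xi]=\phi(\Xi,\mu_i)$. By Pinsker's inequality, $\phi$ is $\frac12$-Lipschitz in $\mu\in L^2[0,1]$.

Put $\bar\mu=Sp\sum_l\bar s_l$. For every value of $\Xi$,

$$\sum_{i=1}^N\|\mu_i-\bar\mu\|^2\le S^2N\,\|A-p\mathbf 1\mathbf 1^{\mathsf T}\|_{\rm op}^2 .$$

By (F3), the right side has expectation $O(1)$. Combine this with Eq. 7. For a uniformly chosen node $i$, the expected squared $L^2$ distance between $\mathbb E[x_i|\Xi]$ and $\phi(\Xi,\bar\mu)$ is $O(1/N)$. The same holds for $y$.

Project onto the span of these two centered collective variables. On each block of size $m$, $\Sigma$ is then a matrix of rank at most two plus a matrix of inner products of residuals. By (F1), the latter has expected nuclear norm $O(m/N)=O(mS)$. So Eq. 11 applies with $q=2$ and $\mathbb E\|L'\|_*\lesssim m$. Summing over blocks as before proves the claim. ∎

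## Discussion

These results explain when pairwise inference succeeds in a large recurrent network. Indirect paths and hidden nodes act on a pair through an inner product of two short vectors, one for each node. Such inner products cannot imitate dense random wiring once $n\gg R^2$, whereas for $n\lesssim R^2$ they can conceal a fixed fraction of it. In the worst case a longer recording does not remove this limit, and recording more nodes does. The equivalence of four measures in [1] also has a statistical counterpart: over this class, no causality measure has a better minimax rate than TDCC.

The results have four limitations.

First, the model needs bounded synaptic outputs and white noise in the synaptic input. The purely Poisson-driven and noiseless simulations in [1] are covered only after such noise is added.

Second, forward dominance is a hypothesis on isolated nodes. The simulations in [1] suggest it for Hodgkin–Huxley neurons, but we have not proved it for that model.

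Third, Theorem 3 is a worst-case statement. It uses clocked threshold nodes and many weak hidden connections that depend on $A$. It does not contradict fine-timing methods [4–6], which assume more about the nodes.

Fourth, the reconstruction bounds concern dense wiring and independent windows, and we have not optimized constants. We do not know whether a polynomial-time estimator attains the optimal rate. Under the hypotheses of Theorem 2(b), clipping attains the optimal threshold $n\gg R^2$.

## Materials and Methods

### Neuron models

For a Hodgkin–Huxley or integrate-and-fire neuron with voltage $v_k$, add $\sigma\,dU_k$ to the voltage equation for current coupling, or $-\sigma(v_k-v_E)\,dU_k$ for conductance coupling. Private Poisson input belongs to $\eta_k$. The output $s_k$ is the normalized convolution of the pulse train with the synaptic kernel. It is bounded if the kernel is bounded and decays exponentially, and pulses are separated by a refractory time.

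### Standard facts

**(F1)** The function $\gamma_2$ is a norm, bounded by the largest Euclidean norm of a row and by that of a column. It satisfies

$$\gamma_2(M\circ M')\le\gamma_2(M)\gamma_2(M'),\qquad \|M\circ M'\|_{\rm op}\le\gamma_2(M)\|M'\|_{\rm op}.$$

If $M_{ij}=\langle u_i,v_j\rangle$, then $\|M\|_*\le(\sum_i\|u_i\|^2)^{1/2}(\sum_j\|v_j\|^2)^{1/2}$. See [13, 14].

**(F2)** By Grothendieck's inequality, if $\gamma_2(M)\le1$, then $M/2$ is a convex combination of rank-one sign matrices [13, 14]. The resulting count in Theorem 2(a) is related to the compression bounds for inner products in [15].

**(F3)** If a matrix with at most $m$ rows and columns has independent centered entries in $[-1,1]$, its operator norm exceeds $c(\sqrt m+t)$ with probability at most $2e^{-t^2}$, for an absolute constant $c$ [16, Theorem 4.4.5].

**(F4)** Let $X=\sum_lw_lX_l$, where the $X_l$ are independent, centered, and each confined to an interval of length one. If $\sum_lw_l^2\le r^2$, then $\mathbb E\exp(X^2/r^2)\le\sqrt2$. This follows by averaging Hoeffding's bound $\mathbb Ee^{tX}\le e^{t^2r^2/8}$ over Gaussian $t$.

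## SI Appendix

### 1. Proof of Lemma 1

Condition on $\Xi$. Consider the map that sends a forecast $\bar s$ to the mean outputs of independent nodes with drifts $J\bar s$. If two forecasts differ by $u$, Pinsker's inequality bounds the squared Euclidean distance between their images at time $t$ by $\frac{g^2}4\int_0^t|u|^2$. Picard iteration therefore converges, measurably in $\Xi$, to a forecast with $\bar s_l=\mathbb E_{\mathbb Q}s_l$.

Under $\mathbb Q$, the $z_l(t)$ are now independent and centered. Put $m=\lceil6g^2\rceil$. By (F4) and Jensen's inequality, for any interval $I$ of length $1/m$,

$$\mathbb E_{\mathbb Q}\,e^{\|h_i\|^2/r^2}\le\sqrt2,\qquad \mathbb E_{\mathbb Q}\exp\Big(6\int_I\sum_kh_k^2\,dt\Big)\le\sqrt2 .$$

We transfer the first bound to $\mathbb P$ by successive changes of measure, as in [17]. Let $\mathbb P_a$ be the law in which the drift $h$ acts only after time $a/m$. Thus $\mathbb P_0=\mathbb P$ and $\mathbb P_m=\mathbb Q$.

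The density $d\mathbb P_a/d\mathbb P_{a+1}$ is the stochastic exponential of $h$ over $[a/m,(a+1)/m]$. Up to the end of this interval, $\mathbb P_{a+1}$ agrees with $\mathbb Q$. As in Eq. 4, the density has second moment at most $2^{1/4}$. So, for $X\ge0$,

$$\mathbb E_aX\le2^{1/8}(\mathbb E_{a+1}X^2)^{1/2},\qquad\text{and hence}\qquad \mathbb EX\le2^{1/4}\big(\mathbb E_{\mathbb Q}X^{2^m}\big)^{2^{-m}}.$$

Taking $X=\exp(2^{-m}\|h_i\|^2/r^2)$ gives (A2). Condition (A1) is immediate. ∎

### 2. Proof of Eq. 12

Put $\varepsilon=N^{-1/2}$. For the given weights, use the forecast of Lemma 1, so that $\rho\lesssim\varepsilon$.

**A decorrelation bound.** Let $\ell_i=\log D_i$. For $|F|\le4$, expanding the squares as in Theorem 1 gives

$$\log D_F=\sum_{i\in F}\ell_i+\sum_{\{i,j\}\subset F}\Big(b_{ij}-c_{ij}+\sum_{k\in F}J_{ki}J_{kj}\langle z_i,z_j\rangle\Big).$$

The innermost sum is $O(\varepsilon^4)$. In each fixed $L^p$, (A2) and the Burkholder–Davis–Gundy inequality give $\ell_i=O(\varepsilon)$ and $b_{ij}-c_{ij}=O(\varepsilon^2)$. By Eq. 4, each fixed positive or negative moment of $D_F$ is bounded for large $N$. Therefore, in $L^2$,

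$$D_F=1+\sum_{i\in F}\ell_i+\sum_{\{i,j\}\subset F}(b_{ij}-c_{ij})+\frac12\Big(\sum_{i\in F}\ell_i\Big)^2+O(\varepsilon^3).$$

Let $F_1,\dots,F_m$, $m\le3$, be disjoint sets with at most four nodes in total. Each term of order $\varepsilon^a$ in this expansion, for $a\le2$, involves at most $a$ nodes. All terms with $a<m$ therefore cancel in the alternating sum over the sets:

$$\Big\|\sum_{I\subset\{1,\dots,m\}}(-1)^{|I|}D_{\bigcup_{r\in I}F_r}\Big\|_2\lesssim\varepsilon^m .$$

Let $X_r$ depend only on the nodes in $F_r$, with all moments $O(1)$ under $\mathbb P$ and $\mathbb Q$. Let $\Psi$ depend only on nodes outside these sets. The product $\Psi\prod_r(X_r-\mathbb E_{\mathbb Q}X_r)$ has mean zero whenever at least one set is disconnected. Its mean under $\mathbb P$ is therefore $O(\varepsilon^m\|\Psi\|_4)$.

In particular, $\mathbb EX_r-\mathbb E_{\mathbb Q}X_r=O(\varepsilon)$. Expanding the product to change the centering gives

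$$\Big|\mathbb E\Big[\Psi\prod_{r=1}^m(X_r-\mathbb EX_r)\Big]\Big|\lesssim\varepsilon^m\|\Psi\|_4 . \tag{13}$$

**The derivatives.** Put $\tilde x=x_i-\mathbb Ex_i$, $\tilde y=y_j-\mathbb Ey_j$ and $X=\int s_l\,dV_k$. Differentiating the Girsanov density of $U$ gives

$$\frac{\partial C_{ij}}{\partial J_{kl}}=\mathbb E\Big[\tilde x\tilde y\int s_l\,dB_k\Big]=\mathbb E[\tilde x\tilde yX]-\mathbb E[\tilde x\tilde y\langle s_l,h_k\rangle].$$

A second differentiation produces products of at most two stochastic integrals with bounded integrands, together with bounded terms. So second derivatives are $O(1)$. Note that $X$ depends only on nodes $k$ and $l$, and that $\mathbb EX=O(\varepsilon)$.

Suppose first that $\{k,l\}$ and $\{i,j\}$ are disjoint. Equation 13, with $m=3$ for $X-\mathbb EX$ and $m=2$ for $\mathbb EX$, gives $\mathbb E[\tilde x\tilde yX]=O(\varepsilon^3)$. Write $h_k=h_k^\circ+J_{ki}z_i+J_{kj}z_j$. The term with $h_k^\circ$ is $O(\varepsilon^3)$ by Eq. 13 with $m=2$. Each of the other two has a factor $O(\varepsilon^2)$, and gains a further $\varepsilon$ from Eq. 13 applied to the remaining node of the pair.

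Suppose next that $i\in\{k,l\}$ and $j\notin\{k,l\}$; the opposite case is symmetric. Then $\mathbb E[\tilde x\tilde yX]=\operatorname{Cov}(y_j,\tilde xX)=O(\varepsilon^2)$ by Eq. 13. Taking $m=1$ and $\Psi=\tilde x\langle s_l,h_k-J_{kj}z_j\rangle$ gives another term of order $\varepsilon^2$. The omitted term contains $J_{kj}=O(\varepsilon^2)$.

Finally, let $(k,l)=(i,j)$. Dropping $\langle s_j,h_i\rangle$ and replacing $\mathbb P$ by $\mathbb Q$, including in the centering, changes the derivative by $O(\varepsilon)$. What remains is $\mathbb E_{\mathbb Q}[f_ig_j\int s_j\,dV_i]$. This equals $\Gamma_{ij}$, because $g_j$ is centered and independent of node $i$. The case $(k,l)=(j,i)$ gives $\Gamma'_{ij}$ in the same way. ∎
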